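\documentclass{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\lm{\lambda}
\def\ox{\bar x}
\def\ou{\bar u}
\def\oa{\bar a}
\def\oz{\bar z}
\def\hz{\hat z}
\def\tz{\tilde z}
\def\tmu{\tilde\mu}
\def\h{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theorembodyfont{\rmfamily}\newtheorem{example}[theorem]{Example}}

\begin{document}
\begin{center}
{\bf DISCRETE APPROXIMATIONS OF A CONTROLLED SWEEPING PROCESS:\\
ELEMENTARY PROOFS OF CONVERGENCE AND OPTIMALITY CONDITIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} We give short proofs of the two main results of Cao and Mordukhovich on Euler discretizations of a control problem for a perturbed polyhedral sweeping process. Both are proved in corrected form, since counterexamples show that they fail as printed. The first is the $W^{1,2}$-convergence of discrete optimal solutions to a local minimizer of the relaxed problem that has no relaxation gap and is regular at the mesh points. It holds under continuity and uniform integrability assumptions on the costs when the norm constraint on the control is discretized with a tolerance of the order of the step. The second is a system of necessary conditions for discrete optimal solutions at which the auxiliary localization constraints are inactive, for a smooth perturbation and Lipschitzian costs. Here a quadratic penalty and the Farkas lemma replace coderivative calculus, and linear independence of the active normals is not needed. Both proofs use coordinates in which the discrete sweeping inclusion is an ordinary recursion.\\
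{\em Key words and phrases.} Sweeping process, Optimal control, Euler scheme, Relaxation, Quadratic penalty, Optimality conditions.\\
{\em 2020 Mathematics Subject Classification.} Primary: 49M25; Secondary: 49J52, 49K21, 90C33.\par}

\section{Introduction and Problem Formulation}

Moreau's sweeping process \cite{mor} describes a point dragged along by a moving convex set $C(t)$. Its equation is $-\dot x\in N(x;C(t))$, where $N$ is the normal cone of convex analysis, empty outside the set. The motion is determined by the set and the initial point, so an optimization problem arises only after controls are added. Colombo, Henrion, Hoang and Mordukhovich \cite{chhm} let the controls move the faces of a polyhedron and adapted to this setting the discrete approximation method of \cite{m95}. Cao and Mordukhovich \cite{cm} controlled both a translation of the polyhedron and an additive perturbation. Their problem is the subject of this paper.

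Fix $T,r>0$, $\tau\in[0,\min\{r,T\}]$, and the cone $C:=\{c\in\R^n|\;\la x^*_i,c\ra\le0,\ i=1,\ldots,m\}$. Problem $(P^\tau)$ is to minimize
\[
J[z]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(t,z(t),\dot z(t)\big)\,dt
\]
over $z=(x,u,a)\in W^{1,2}([0,T];\R^n\times\R^n\times\R^d)$ subject to
\begin{gather}
-\dot x\in F(z):=N(x-u;C)+f(x,a)\ \mbox{ a.e.},\qquad x(0)=x_0,\label{dyn}\\
\|u(t)\|=r\ \mbox{ on }[\tau,T-\tau],\qquad\big|\|u(t)\|-r\big|\le\tau\ \mbox{ elsewhere}.\label{norm}
\end{gather}

The two main results of \cite{cm} concern discretizations $(P^\tau_k)$ built around a local minimizer $\oz$. Theorem~5.2 there asserts that their solutions converge to $\oz$ in $W^{1,2}$, and Theorem~7.2 gives necessary optimality conditions for these solutions. (All numbers and comments refer to the arXiv version.) The conditions are derived from a multiplier rule for nonsmooth programs with geometric constraints, from coderivative sum and chain rules, and from the second-order calculations of \cite{hmn}. The later treatments known to us, such as \cite{cm19,cmn,cmnnt,cmnp}, also rest on coderivative calculations.

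Our proofs start from one observation. Take the relative position $c=x-u$, the reaction $q\in N(c;C)$, and $a$ as the independent variables. Then $x$ is given by an ordinary Euler recursion, $u=x-c$, and the only condition that couples different times is the one on $\|u\|$. Approximating $\oz$ now takes one Gronwall estimate. To get optimality conditions it suffices to penalize the constraint on $\|u\|$ and to vary $c$, $q$ and $a$ one at a time.

Neither theorem of \cite{cm} is true as printed, so we say here what is proved.

{\em Convergence} (Theorem~\ref{conv}). We make three changes, each forced by a counterexample in Section~6.
\begin{itemize}
\item The discrete problems must have feasible points that approximate $\oz$. This can fail if $\|u_j\|=r$ is imposed exactly. We prove that it holds with a tolerance of the order of the step, and we prove convergence whenever it holds, with or without tolerance.
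\item The function $\oz$ must locally minimize the relaxed cost. The proof in \cite{cm} uses this, but the printed definition omits it.
\item The summable majorant of $\ell$ must be uniformly integrable along the meshes. Any bounded majorant qualifies.
\end{itemize}
The hypotheses of \cite{cm} on the regularity of $\oz$ and the continuity of the costs are kept. Two minor adjustments, to one estimate and to the case $\tau=T/2$, are noted in Section~4.

{\em Optimality conditions} (Theorem~\ref{nec}). We correct a sign, which Example~\ref{ex3} shows to be wrong, and the terms that come from the penalties in the discrete cost. Like the proof in \cite{cm}, ours assumes that $f$ is smooth, that the costs are locally Lipschitzian, and that the localization constraints are inactive. We obtain all the conclusions, including the two for which \cite{cm} requires linear independence of the active vectors $x^*_i$, without that requirement.

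Several ideas are borrowed. Keeping $x-u$ equal to $\ox-\ou$ at the mesh points is the device of \cite[Theorem~3.1]{cm}, and the tolerance appears in \cite{cm19}. The comparison of costs follows \cite{m95}, and Lemma~\ref{lsc} is a version of a classical semicontinuity argument; cf.\ \cite[Chapter~VIII]{et}. Deriving multipliers from a quadratic penalty goes back to McShane \cite{mcs}. It was applied to complementarity constraints by Kanzow and Schwartz \cite{ks}; see also Harder \cite{har} for another elementary approach. Separate variations of a point and of its normal underlie the formulas of \cite{dr,hmn}. None of the results of these works is used below.

Section~2 contains the assumptions and the change of variables. Sections~3 and~4 treat the approximation of feasible and of optimal solutions, Section~5 the optimality conditions, and Section~6 the counterexamples. We write $s_+:=\max\{s,0\}$, and superscripts $x,u,a$ denote the components of a vector in $\R^n\times\R^n\times\R^d$.

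\section{Standing Assumptions and Preliminaries}

Let $\hat\ell(t,z,\cdot)$ be the supremum of the affine functions that lie below $\ell(t,z,\cdot)$ on the set $\{v|-v^x\in F(z)\}$, and let $\hat J$ be the functional $J$ with $\hat\ell$ in place of $\ell$. Integrals of convexified integrands may be read as upper integrals, so their measurability plays no role. A feasible solution $\oz=(\ox,\ou,\oa)$ is a {\em relaxed intermediate local minimizer} (r.i.l.m.) if, for some $\epsilon>0$,
\begin{equation}\label{rilm}
J[\oz]=\hat J[\oz]\le\hat J[z]\quad\mbox{for all feasible $z$ with }\ \max_t\|z(t)-\oz(t)\|<\epsilon,\ \ \int_0^T\|\dot z-\dot\oz\|^2dt<\epsilon;
\end{equation}
cf.\ \cite{m95} and \cite[Definition~4.1]{cmnp}.

Given $k$, put $h:=T/k$ and $t_j:=jh$. We identify a family $z=(z_0,\ldots,z_k)$, $z_j=(x_j,u_j,a_j)$, with its piecewise linear interpolant and write
\[
Z_j=(X_j,U_j,A_j):=\frac{z_{j+1}-z_j}{h},\qquad V(Z):=\sum_{j=0}^{k-2}\|U_{j+1}-U_j\|.
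\]
The symbol $\bar Z$ refers to the samples $\oz(t_j)$. Our assumptions are as follows.

\medskip
{\bf(H1)} $f$ is continuous, and it is Lipschitzian in $x$ on bounded sets, uniformly in $a$.

{\bf(H2)} $\varphi$ and $\ell$ are lower semicontinuous (l.s.c.) with values in $(-\infty,\infty]$.

{\bf(H3)} For all $k$, the inclusion \eqref{dyn} holds for $\oz$ at $t_0,\ldots,t_{k-1}$, with the right derivative at $0$. For some $\mu>0$ independent of $k$,
\[
\sum_{j<k}\|\bar X_j-\dot\ox(t_j)\|\le\mu,\qquad\|\bar U_0\|\le\mu,\qquad V(\bar Z)\le\mu.
\]

{\bf(H4)} $\varphi$ is finite and continuous at $\ox(T)$, and $\ell$ is continuous at $(t,\oz(t),\dot\oz(t))$ for a.e.\ $t$. There are $M\ge0$ and a summable $\beta\colon[0,T]\to[0,\infty)$ such that
\begin{gather}
-\beta(t)-M\|v\|\le\ell(t,z,v)\le\beta(t)+M\|v\|^2\quad\mbox{whenever }\|z-\oz(t)\|\le\epsilon,\notag\\
\sup_k\,h\sum_{j<k}\big(\beta(t_j)-N\big)_+\to0\quad\mbox{as }N\to\infty.\label{ui}
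\end{gather}

Denote by $D_k$ the set of discrete trajectories:
\[
D_k:=\big\{z\,\big|\;z_0=\oz(0),\ \ -X_j\in F(z_j)\ \mbox{ for }j<k,\ \ x_k-u_k\in C\big\}.
\]
The graph of $F$ is closed by (H1), and hence so is $D_k$. To $z\in D_k$ we attach the coordinates
\[
c_j:=x_j-u_j\in C,\qquad q_j:=-X_j-f(x_j,a_j)\in N(c_j;C),\qquad a_j\in\R^d.
\]
Conversely, any choice of such vectors, with $c_0$ and $a_0$ prescribed by $\oz(0)$, defines an element of $D_k$ by
\begin{equation}\label{rec}
x_{j+1}=x_j-h\big(q_j+f(x_j,a_j)\big),\qquad u_j=x_j-c_j.
\end{equation}

For an index set $I$, let $Q(I)$ be the convex cone generated by $\{x^*_i|\;i\in I\}$, with $Q(\emptyset)=\{0\}$. Put $I(c):=\{i|\;\la x^*_i,c\ra=0\}$. Finitely generated cones are closed. The Farkas lemma gives $N(c;C)=Q(I(c))$ for $c\in C$ and, for $S\subset I$,
\begin{equation}\label{farkas}
\big\{e\,\big|\;\la x^*_i,e\ra\le0\ (i\in I),\ \ \la x^*_i,e\ra=0\ (i\in S)\big\}^\circ=Q(I)-Q(S),
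\end{equation}
where $\circ$ denotes the polar cone.

Let $g$ be locally Lipschitzian. A vector $b$ is a {\em regular subgradient} of $g$ at $\omega$ if $g(\omega')\ge g(\omega)+\la b,\omega'-\omega\ra+o(\|\omega'-\omega\|)$; its norm is then at most the Lipschitz constant. The {\em limiting subdifferential} $\partial g(\omega)$, which is the one used in \cite{cm}, consists of the limits of regular subgradients at points tending to $\omega$; see \cite[Chapter~8]{rw}. We need only this definition.

\begin{lemma}{\bf(lower semicontinuity).}\label{lsc}
Let $L(s,v)\ge-N(1+\|v\|)$ be an l.s.c.\ function of finite-dimensional variables, and let $L^{**}(s,\cdot)$ be the supremum of the affine minorants of $L(s,\cdot)$. If measurable functions $s^k$ converge to $s$ a.e.\ and $v^k\to v$ weakly in $L^2[0,T]$, then
\[
\int_0^TL^{**}(s,v)\,dt\le\liminf_{k\to\infty}\int_0^TL(s^k,v^k)\,dt.
\]
\end{lemma}
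{\bf Proof.} We may assume that the lower limit is a finite limit. Fix $\alpha>0$. The functions $g_k:=L(s^k,v^k)+\alpha(1+\|v^k\|^2)$ are bounded below by a common constant. Let $s^k(t)\to s(t)$, and let $A$ be an affine minorant of $L(s(t),\cdot)$. Then $g_k(t)\ge A(v^k(t))$ for large $k$. Indeed, along a subsequence violating this inequality the quadratic term keeps $v^k(t)$ bounded, and a cluster point $w$ would satisfy $L(s(t),w)+\alpha\le A(w)$.

By Mazur's theorem there are convex combinations of $v^k,v^{k+1},\ldots$ converging to $v$ a.e. The same combinations $\tilde g_k$ of $g_k,g_{k+1},\ldots$ therefore satisfy $\liminf\tilde g_k\ge L^{**}(s,v)$ a.e. Fatou's lemma gives the assertion up to the error $\alpha(T+\sup_k\|v^k\|^2_{L^2})$. Let $\alpha\downarrow0$.\h

\section{Approximation of Feasible Solutions}

Let $K$ be a Lipschitz constant of the maps $f(\cdot,a)$ on the ball of radius $1+\max_t\|\ox(t)\|$ about the origin, and put $\kappa:=\mu e^{KT}$.

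\begin{theorem}{\bf(discrete trajectories near a feasible solution).}\label{feas}
Let $\oz$ be feasible for $(P^\tau)$, and let {\rm(H1)} and {\rm(H3)} hold. For all $k$ with $h\kappa\le1$ there are $z^k\in D_k$ that converge to $\oz$ in $W^{1,2}$ and satisfy
\[
\max_j\|u^k_j-\ou(t_j)\|\le h\kappa,\qquad X^k_0=\dot\ox(0),\qquad\|U^k_0\|\le\mu+\kappa,\qquad V(Z^k)\le\mu+2\kappa.
\]
\end{theorem}
{\bf Proof.} Use \eqref{rec} with the sampled coordinates
\[
c_j=\ox(t_j)-\ou(t_j),\qquad a_j=\oa(t_j),\qquad q_j=-\dot\ox(t_j)-f(\ox(t_j),a_j),
\]
which are admissible by (H3). Then $X_0=\dot\ox(0)$ and $z_j-\oz(t_j)=(e_j,e_j,0)$, where $e_0=0$ and
\[
E_j:=\frac{e_{j+1}-e_j}{h}=\dot\ox(t_j)-\bar X_j+f(\ox(t_j),a_j)-f(x_j,a_j).
\]
Put $s_j:=\sum_{i<j}\|E_i\|$, so that $\|e_j\|\le hs_j$. As long as $s_j\le\kappa$, we have $\|e_j\|\le1$ and
\[
s_{j+1}\le(1+hK)s_j+\|\bar X_j-\dot\ox(t_j)\|.
\]
By induction, $s_j\le(1+hK)^j\sum_{i<j}\|\bar X_i-\dot\ox(t_i)\|\le\kappa$ for all $j\le k$. Since $U_j=\bar U_j+E_j$, the stated estimates follow. Finally, $h\sum_j\|E_j\|^2\le h\kappa^2\to0$. The step functions $\bar Z_j$ are the averages of $\dot\oz$ over the mesh intervals, so they converge to $\dot\oz$ in $L^2$. Hence $z^k\to\oz$ in $W^{1,2}$.\h

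\section{Approximation of Local Optimal Solutions}

Fix $\tmu>0$ and tolerances $0\le\delta_k\le\ve_k\to0$. Put $\rho_j:=\delta_k$ if $t_j\in[\tau,T-\tau]$, and $\rho_j:=\tau+\ve_k$ otherwise. Define the finite convex function
\begin{equation}\label{R}
R_k(Z):=\sum_{j<k}\int_{t_j}^{t_{j+1}}\|Z_j-\dot\oz(t)\|^2dt+\|X_0-\dot\ox(0)\|^2+\big(\|U_0\|-\tmu\big)_+^2+\big(V(Z)-\tmu\big)_+^2.
\end{equation}
Problem $(P^\tau_k)$ is to minimize
\[
J_k[z]:=\varphi(x_k)+h\sum_{j<k}\ell(t_j,z_j,Z_j)+R_k(Z)
\]
over $z\in D_k$ subject to the {\em norm constraints}
\begin{equation}\label{dnorm}
\big|\|u_j\|-r\big|\le\rho_j,\qquad j=0,\ldots,k,
\end{equation}
and the {\em localization constraints}
\begin{equation}\label{loc}
\max_{j<k}\|z_j-\oz(t_j)\|\le\frac\epsilon2,\qquad\int_0^T\|\dot z-\dot\oz\|^2dt\le\frac\epsilon2,\qquad\max\big\{\|U_0\|,V(Z)\big\}\le\tmu+1.
\end{equation}
The problem of \cite{cm} is the case $\delta_k=0$. If $\tau=T/2$, we take $k$ even in this section, so that the mesh does not miss the one-point interval $[\tau,T-\tau]$.

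\begin{theorem}{\bf(strong convergence of discrete optimal solutions).}\label{conv}
Let $\oz$ be a r.i.l.m.\ for $(P^\tau)$, and let {\rm(H1)--(H4)} hold. Consider the condition
\begin{quote}
{\rm(A)} for large $k$, problems $(P^\tau_k)$ have feasible points $z^k$ with $R_k(Z^k)\to0$.
\end{quote}
It holds if $\delta_k\ge h\kappa$ and $\tmu\ge\mu+2\kappa$. Under {\rm(A)}, problems $(P^\tau_k)$ have optimal solutions for large $k$, and every sequence $\hz^k$ of them satisfies $R_k(\hat Z^k)\to0$. That is,
\[
\hz^k\to\oz\ \mbox{ in }W^{1,2},\qquad\hat X^k_0\to\dot\ox(0),\qquad\limsup_{k\to\infty}\|\hat U^k_0\|\le\tmu,\qquad\limsup_{k\to\infty}V(\hat Z^k)\le\tmu.
\]
In particular, the inequalities \eqref{loc} are strict at $\hz^k$ for large $k$.
\end{theorem}
{\bf Proof.} If $\delta_k\ge h\kappa$ and $\tmu\ge\mu+2\kappa$, the trajectories of Theorem~\ref{feas} verify (A). Assume now (A). For large $k$ the feasible set is nonempty and compact, and $J_k$ is l.s.c., so optimal solutions $\hz^k$ exist.

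The step functions $\ell(t_j,z^k_j,Z^k_j)$ converge in measure to $\ell(t,\oz,\dot\oz)$ and are uniformly integrable, both by (H4). Vitali's theorem gives
\[
\limsup_{k\to\infty}J_k[\hz^k]\le\lim_{k\to\infty}J_k[z^k]=J[\oz].
\]
Since $R_k\ge0$, it remains to prove that
\begin{equation}\label{lower}
\liminf_{k\to\infty}\big(J_k[\hz^k]-R_k(\hat Z^k)\big)\ge J[\oz].
\end{equation}

Take a subsequence that realizes this lower limit. By \eqref{loc} we may assume that $\hz^k$ converges uniformly, and weakly in $W^{1,2}$, to some $\tz$ lying in the neighborhood from \eqref{rilm}. By \eqref{dnorm}, the limit satisfies \eqref{norm}. We apply Lemma~\ref{lsc} twice to the step functions $s^k=(t_j,\hz^k_j)$ and $v^k=\hat Z^k_j$.

First let $L$ be the indicator function of the closed set $\{(t,z,v)|-v^x\in F(z)\}$. The values of $F$ are convex, so $L^{**}=L$, and the lemma shows that $\tz$ satisfies \eqref{dyn}. Thus $\tz$ is feasible.

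Next let $L$ be the same indicator plus $\max\{\ell,-N(1+\|v\|)\}$, where $N\ge M$. Then $\hat\ell\le L^{**}$, and $L\le\ell+(\beta(t_j)-N)_+$ along the discrete solutions. Letting $N\to\infty$ and using \eqref{ui}, we obtain
\[
\int_0^T\hat\ell(t,\tz,\dot\tz)\,dt\le\liminf_{k\to\infty}\,h\sum_{j<k}\ell(t_j,\hz^k_j,\hat Z^k_j).
\]
As $\varphi$ is l.s.c., the left side of \eqref{lower} is at least $\hat J[\tz]$. By \eqref{rilm}, $\hat J[\tz]\ge J[\oz]$.\h

Condition (A) follows from the conclusion, so it cannot be weakened. For $\delta_k=0$ it is obtained in \cite{cm} by assuming ``without loss of generality'' that the approximating controls have norm $r$; Example~\ref{ex1} shows that this is not legitimate. Also, the bound on $\|\hat U^k_0\|$ is printed in \cite{cm} without the upper limit. It is deduced there from $R_k(\hat Z^k)\to0$, which gives only the form above.

\section{Necessary Optimality Conditions}

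In this section $k$ is fixed, and $\delta_k=0$ is allowed. Subgradients of $\ell$ are taken with respect to $(z,v)$.

\begin{theorem}{\bf(optimality conditions in terms of the data).}\label{nec}
Let $\hz$ be an optimal solution to $(P^\tau_k)$ at which the inequalities \eqref{loc} are strict. Suppose that $\varphi$ is Lipschitzian around $\hat x_k$ and that, for $j<k$, the function $\ell(t_j,\cdot,\cdot)$ is Lipschitzian around $(\hz_j,\hat Z_j)$ and $f$ is ${\cal C}^1$ around $(\hat x_j,\hat a_j)$. Then there are subgradients
\begin{equation}\label{sub}
\vartheta\in\partial\varphi(\hat x_k),\qquad(w_j,v_j)\in\partial\ell(t_j,\hz_j,\hat Z_j),\qquad(\theta_0,\ldots,\theta_{k-1})\in\partial R_k(\hat Z)
\end{equation}
and multipliers $\lm\ge0$, $\xi_j\in\R$, $p_j\in\R^{2n+d}$, $\eta_j\in\R^m_+$ $(j\le k)$, $\gamma_j\in\R^m$ $(j<k)$ such that, with the notation
\[
y_j:=p^x_{j+1}-\lm\big(v^x_j+h^{-1}\theta^x_j\big),\quad\zeta_j:=\sum_i\gamma_{ji}x^*_i\quad(j<k),\qquad\zeta_k:=\sum_i\eta_{ki}x^*_i,
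\]
we have the {\sc nontriviality condition}
\begin{equation}\label{nontriv}
\lm+|\xi_1|+\ldots+|\xi_k|=1,\qquad\xi_0=0,
\end{equation}
the {\sc primal and adjoint equations} for $j=0,\ldots,k-1$
\begin{gather}
-\hat X_j-f(\hat x_j,\hat a_j)=\sum_i\eta_{ji}x^*_i,\label{primal}\\
p^u_{j+1}=\lm\big(v^u_j+h^{-1}\theta^u_j\big),\qquad p^a_{j+1}=\lm\big(v^a_j+h^{-1}\theta^a_j\big),\label{pua}\\
h^{-1}(p^x_{j+1}-p^x_j)-\lm w^x_j=\nabla_xf(\hat x_j,\hat a_j)^*y_j+\zeta_j,\label{ax}\\
h^{-1}(p^u_{j+1}-p^u_j)-\lm w^u_j=2h^{-1}\xi_j\hat u_j-\zeta_j,\label{au}\\
h^{-1}(p^a_{j+1}-p^a_j)-\lm w^a_j=\nabla_af(\hat x_j,\hat a_j)^*y_j,\label{aa}
\end{gather}
the {\sc transversality conditions}
\begin{equation}\label{trans}
-p^x_k=\lm\vartheta+\zeta_k,\qquad p^u_k=\zeta_k-2\xi_k\hat u_k,\qquad p^a_k=0,
\end{equation}
and the {\sc complementarity conditions}, for all indices for which the terms are defined,
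\begin{gather}
\la x^*_i,\hat x_j-\hat u_j\ra<0\Longrightarrow\eta_{ji}=\gamma_{ji}=0,\qquad\eta_{ji}>0\Longrightarrow\la x^*_i,y_j\ra=0,\label{c1}\\
\la x^*_i,y_j\ra>0\Longrightarrow\gamma_{ji}\ge0,\qquad\la x^*_i,y_j\ra<0\Longrightarrow\gamma_{ji}=0,\label{c2}\\
\xi_j>0\Longrightarrow\|\hat u_j\|=r+\rho_j,\qquad\xi_j<0\Longrightarrow\|\hat u_j\|=r-\rho_j.\label{c3}
\end{gather}
\end{theorem}
{\bf Proof.} {\em Step 1: penalization.} Write $J_k[z]=G(\Lambda z)$, where $\Lambda z:=\big(x_k,(z_j,Z_j)_{j<k},Z\big)$ is linear and injective, and $G$ is the sum of $\varphi$, the functions $h\ell(t_j,\cdot,\cdot)$, and $R_k$, each acting on its own block of variables. Let $B$ be a closed ball about $\hat\omega:=\Lambda\hz$ on which $G$ is Lipschitzian. Take it so small that $\Lambda z\in B$ implies \eqref{loc} and the smoothness of $f$ around $(x_j,a_j)$. Let $\sigma_j\in{\cal C}^1(\R)$ be the squared distance to the interval of values of $\|u_j\|^2$ allowed by \eqref{dnorm}. For $\nu=1,2,\ldots$ let $(z^\nu,\omega^\nu)$ minimize
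\[
G(\omega)+\|\omega-\hat\omega\|^2+\nu\|\Lambda z-\omega\|^2+\nu\sum_{j\le k}\sigma_j\big(\|u_j\|^2\big)
\]
over the compact set where $z\in D_k$, $\Lambda z\in B$ and $\omega\in B$.

The minimum is at most $G(\hat\omega)$, so the expressions multiplied by $\nu$ tend to zero. At any cluster point $(z,\omega)$, therefore, $\omega=\Lambda z$, the trajectory $z$ is feasible, and
\[
G(\omega)+\|\omega-\hat\omega\|^2\le G(\hat\omega)\le G(\omega).
\]
Hence $(z^\nu,\omega^\nu)\to(\hz,\hat\omega)$, and the constraints involving $B$ are inactive for large $\nu$. Put
\[
\big(\vartheta^\nu,(hw^\nu_j,hv^\nu_j)_{j<k},\theta^\nu\big):=2\nu(\Lambda z^\nu-\omega^\nu),\qquad\xi^\nu_j:=\nu\sigma_j'\big(\|u^\nu_j\|^2\big).
\]
By minimality in $\omega$, the first vector differs from a regular subgradient of $G$ at $\omega^\nu$ by $2(\omega^\nu-\hat\omega)\to0$. It is thus bounded, and varying one block at a time shows that its cluster points satisfy \eqref{sub}. Moreover, $\xi^\nu_0=0$, while $\xi^\nu_j>0$ only if $\|u^\nu_j\|>r+\rho_j$, and $\xi^\nu_j<0$ only if $\|u^\nu_j\|<r-\rho_j$.

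{\em Step 2: variations.} Fix a large $\nu$ and drop it from the notation. With $\omega$ frozen, $z$ is a local minimizer on $D_k$ of a ${\cal C}^1$ function $\Psi$ with differential
\[
d\Psi=\la\vartheta,dx_k\ra+2\sum_{j\le k}\xi_j\la u_j,du_j\ra+h\sum_{j<k}\big(\la w_j,dz_j\ra+\la v_j+h^{-1}\theta_j,dZ_j\ra\big).
\]
We use the equations of the theorem, with $\lm=1$ and $z$ in place of $\hz$, to {\em define} $p_j$, $y_j$ and $\zeta_j$ in the following order.
\begin{itemize}
\item Equations \eqref{pua} give $p^u_j$ and $p^a_j$ for $j\ge1$.
\item Equation \eqref{au} and the second equation in \eqref{trans} give $\zeta_1,\ldots,\zeta_k$. We set $\zeta_0:=0$.
\item The first equation in \eqref{trans} and \eqref{ax} give $p^x_j$ and $y_j$ by backward recursion.
\item Equations \eqref{au} and \eqref{aa} at $j=0$ give $p^u_0$ and $p^a_0$.
\end{itemize}
Only \eqref{aa} for $j\ge1$ and $p^a_k=0$ are left unused. Let $b_j$ be the right side of \eqref{aa} minus its left side.

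Consider a ${\cal C}^1$ curve in $D_k$ starting at $z$. We have $dz_0=0$ and
\[
v_j+h^{-1}\theta_j=p_{j+1}-(y_j,0,0),\qquad-dX_j=dq_j+\nabla_xf\,dx_j+\nabla_af\,da_j,
\]
while summation by parts gives $h\sum_{j<k}\la p_{j+1},dZ_j\ra=\la p_k,dz_k\ra-\sum_{j<k}\la p_{j+1}-p_j,dz_j\ra$. Insert these identities into $d\Psi$. The coefficients of $dx_j$ and $du_j$ become $-h\zeta_j$ and $h\zeta_j$ for $j<k$, and $-\zeta_k$ and $\zeta_k$ for $j=k$. Since $dc_j=dx_j-du_j$, minimality yields
\begin{equation}\label{key}
0\le d\Psi=\la p^a_k,da_k\ra-\la\zeta_k,dc_k\ra+h\sum_{j<k}\big(\la b_j,da_j\ra+\la y_j,dq_j\ra-\la\zeta_j,dc_j\ra\big).
\end{equation}

Put $I_j:=I(c_j)$. Write $q_j$ as a combination with positive coefficients of the vectors $x^*_i$, $i\in S_j\subset I_j$, and set $S_k:=\emptyset$. By \eqref{rec} we may move one coordinate along a short segment and keep all the others fixed.
\begin{itemize}
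\item For $j\ge1$, the vector $a_j$ can move in any direction. Hence $b_j=0$ and $p^a_k=0$, which are the remaining equations.
\item The vector $q_j$ can move along $x^*_i$ for $i\in I_j$ and along $-x^*_i$ for $i\in S_j$. Hence
\begin{equation}\label{ysign}
\la x^*_i,y_j\ra\ge0\quad(i\in I_j),\qquad\la x^*_i,y_j\ra=0\quad(i\in S_j).
\end{equation}
\item For $j\ge1$, the point $c_j$ can move along any $e$ with $\la x^*_i,e\ra\le0$ on $I_j$ and $\la x^*_i,e\ra=0$ on $S_j$, because it then stays in $C$ and $q_j$ stays normal. So $\la\zeta_j,e\ra\le0$, and \eqref{farkas} gives
\begin{equation}\label{zsign}
\zeta_j\in Q(I_j)-Q(S_j).
\end{equation}
This also holds for $\zeta_0=0$.
\end{itemize}

{\em Step 3: the limit.} Multiply $\xi,p,y,\zeta$ by $\lm^\nu:=(1+\sum_j|\xi^\nu_j|)^{-1}$. Then \eqref{nontriv} and \eqref{pua}--\eqref{trans} hold at $z^\nu$ with $\lm=\lm^\nu$, and the recursion of Step~2 shows that all the scaled vectors are bounded. Pass to a subsequence along which they and the vectors $\vartheta^\nu,w^\nu,v^\nu,\theta^\nu$ converge, and along which $I_j$ and $S_j$ are constant. In the limit we get \eqref{sub}, \eqref{nontriv}, \eqref{pua}--\eqref{trans}, \eqref{c3} and \eqref{ysign}. By closedness we also get \eqref{zsign}, $\hat q_j\in Q(S_j)$ and $I_j\subset I(\hat c_j)$.

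For $j<k$ we can therefore choose $\eta_j\ge0$ supported on $S_j$ and satisfying \eqref{primal}, and represent $\zeta_j$ by a vector $\gamma_j$ supported on $I_j$ and nonnegative outside $S_j$. Likewise, $\zeta_k$ is represented by some $\eta_k\ge0$ supported on $I_k$. With these choices, \eqref{c1} and \eqref{c2} follow from \eqref{ysign} and $I_j\subset I(\hat c_j)$.\h

We now compare this statement with \cite[Theorem~7.2]{cm}.

That theorem is stated for every $k$, but it has no multipliers for \eqref{loc}, and its proof takes these constraints to be inactive. In the setting of Theorem~\ref{conv} they are inactive for large $k$. The proof in \cite{cm} also takes the last two terms of \eqref{R} to vanish at $\hat Z$, which we do not require. When they vanish, $R_k$ is differentiable at $\hat Z$ and
\[
\theta_j=2\int_{t_j}^{t_{j+1}}\big(\hat Z_j-\dot\oz(t)\big)\,dt,
\]
as in \cite{cm}, except that $\theta^x_0$ has the extra term $\pi:=2(\hat X_0-\dot\ox(0))$. Subtracting $\lm\pi/h$ from $p^x_0$ and $p^x_1$ turns this term into a single correction $\chi_1=\lm\pi/h^2$ in \eqref{ax} at $j=1$. This is the correct value of the term denoted by $\chi$ in \cite{cm}. The printed conditions also have $-y_j$ in place of $y_j$; the sign is lost between formulas (7.13) and (7.6) there.

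Our nontriviality condition \eqref{nontriv} implies both of those in \cite{cm}, including the enhanced one $\lm+\|\xi\|+\|p^u_0\|+\|p^a_0\|\ne0$. The latter and the second implication in \eqref{c1} are obtained there only under linear independence. The requirement $\xi_0=0$ is significant for $\tau=0$: without it, the choice $\lm=0$, $\xi_0=1$, $p^u_0=-2\hat u_0$, with the other adjoint variables zero, satisfies the system at every feasible point.

\section{Counterexamples}

The examples below are not used in the proofs. In all of them $n=m=d=r=T=1$ and $x^*_1=1$, so $C=(-\infty,0]$. The function $f$ is bounded and Lipschitzian, $\ell$ is bounded below, and (H1)--(H3) hold.

\begin{example}{\bf(the exact norm constraint).}\label{ex1}
Let $\tau=0$, $\varphi=\ell=0$, $x_0=1-s$ with $s\in(0,1)$ irrational, and $f(x,a)=\min\{(|a|-1)_+,1\}-1$. Then $\oz(t)=(\min\{x_0+t,1\},1,0)$ is a r.i.l.m.\ for every $\epsilon$, and (H3) holds with $\mu=1$.

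Let $\delta_k=0$, and suppose that a feasible discrete trajectory has $\|z_j-\oz(t_j)\|<1$ for all $j<k$. For these $j$ we have $u_j=1$, $f(x_j,a_j)=-1$ and $x_j\le1$, and $x_{j+1}=x_j+h$ whenever $x_j<1$. Since $x_0+jh$ never equals $1$, induction gives $x_{k-1}=2-s-h$. This exceeds $1$ for large $k$, a contradiction.

Thus, for large $k$, problem $(P^0_k)$ is infeasible if $\epsilon<2$. If $\epsilon$ is large, it is feasible: take $u_j=1$, $q_j=0$ and $a_j=\min\{4t_j/s,2\}$. It then has optimal solutions, all at uniform distance at least $1$ from $\oz$. So Theorem~3.1, Proposition~5.1 and Theorem~5.2 of \cite{cm} fail as printed.
\end{example}

\begin{example}{\bf(the notion of minimizer and the majorant).}\label{ex2}
Let $\tau=0$, $x_0=1$, $f=-1$, $\varphi=0$ and $\oz\equiv(1,1,0)$, and let $\epsilon$ be large. Every feasible solution to $(P^0)$ has $x\equiv u\equiv1$, and (A) holds for any tolerances. The discrete problem also admits the zigzag $u_j=1$, $(x_j)=(1,1-h,1,1-h,\ldots)$.

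(a) Let $\ell=-8\min\{|a|,1\}\min\{|\dot x|,1\}$. Then $J=0$ at all feasible solutions and $\hat J[\oz]=0$. So $\oz$ satisfies the definition printed in \cite{cm}, which has $J[z]$ in place of $\hat J[z]$ in \eqref{rilm}. The zigzag with $a_j=t_j$ has $J_k\to-4+3=-1$, whereas $\liminf J_k\ge0$ along any sequence converging uniformly to $\oz$. Hence the discrete optimal solutions do not converge to $\oz$.

(b) Let $\beta=\sum_{i\ge1}\beta_i$, where $\beta_i\ge0$ is continuous and supported in $(1/(2k_i),2/k_i)$, with $\beta_i(1/k_i)=k_i^2$ and $\int\beta_i\le2^{-i}$. Choose the integers $k_i$ successively, so large that the Riemann sum of $\beta_1+\ldots+\beta_{i-1}$ with step $1/k_i$ is at most $2$. Put $\psi(s):=\min\{(1+s)_+,1\}$ and $\ell:=\beta(t)\psi((x-1)/t)$, with $\ell:=0$ at $t=0$. Then $\oz$ is a r.i.l.m., and all of (H4) holds except \eqref{ui}. For $k=k_i$ the zigzag with $a_j=0$ has $J_k\le4$, while every feasible point has $J_k\ge k\psi(X_0)$. Hence $\hat X^k_0\le-1+4/k$ for large $i$, although $\dot\ox(0)=0$.
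\end{example}

\begin{example}{\bf(the sign of $y_j$).}\label{ex3}
Let $\tau=1/4$, $x_0=0$, $f=\ell=\sin a$, $\varphi(x)=x$, $\oz\equiv(0,1,0)$ and $\epsilon=1/2$. Near $\oz$ the reaction vanishes, so $J=\hat J=0$ and $J_k=R_k$. Thus $\oz$ is a r.i.l.m., and the constant trajectory solves $(P^\tau_k)$. For it, $\theta$, $v$, $\eta$, $\gamma$ and the term $\chi$ vanish, and $w_j=(0,0,1)$. Equations \eqref{pua}, \eqref{ax} and \eqref{trans} give $p_j=(-\lm,0,0)$ for $j\ge1$.

For $k\ge4$, equation \eqref{aa} at $j=1$ reads $-\lm=y_1$, which holds with our $y_1=p^x_2$. With the opposite sign it forces $\lm=0$. Then \eqref{au} and \eqref{trans} give $\xi_j=0$ for $j\ge1$, condition \eqref{c3} gives $\xi_0=0$, and the equations at $j=0$ give $p_0=0$. All the multipliers vanish, contrary to the nontriviality asserted in \cite[Theorem~7.2]{cm}.
\end{example}

\section{Concluding Remarks}

In the coordinates $(c,q,a)$ the sweeping inclusion imposes no restriction across time steps. The whole discretization error then falls on the norm constraint, which explains both Example~\ref{ex1} and the fact that nontriviality involves only $\lm$ and $\xi$. The convergence proof uses only that $C$ is closed and convex, while Theorem~\ref{nec} uses polyhedrality through \eqref{farkas} and the closedness of finitely generated cones. We have not treated the passage to the limit in the optimality conditions as $k\to\infty$, which requires bounds on the multipliers that are uniform in $k$.

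\end{document}
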